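\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\scrB}{\mathscr{B}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrL}{\mathscr{L}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\SB}{\mathit{SB}}
\newcommand{\ind}[1]{\mathbf{1}\!\left[#1\right]}

\title{Smallest irredundant disjunctions for the floor layout problem\\ with flexible boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-integer formulations of the floor layout problem start from a disjunction that keeps $N$ boxes from overlapping. Huchette, Dey and Vielma refine the usual disjunction so that its branches share only boundary points, at the price of more branches. We ask how small such an irredundant disjunction can be. We construct one with $N!\,\SB_N$ branches, where $\SB_N=\Theta\big((11.09\ldots)^N/N^6\big)$ is the $N$th semi-Baxter number. It is valid for every instance and has a formulation of polynomial size. Our main result is an exactly matching lower bound. If the boxes may take all side lengths above a sufficiently small fraction of the floor, depending on $N$, then the set of layouts cannot be partitioned into fewer convex sets of any shape. For disjunctions in which each inequality involves a single direction, the bound already holds with unit areas, aspect ratio bound $4N$ and a $4N\times4N$ floor. We also show that $N!\,10^N$ overlapping branches always suffice, so in these settings removing redundancy costs an exponential factor.
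\end{abstract}

\section{Introduction}

In the floor layout problem (FLP), $N$ rectangular boxes of variable shape must be placed on a floor without overlap, so as to minimize a weighted sum of their distances. A mixed-integer programming (MIP) formulation is built in two steps. One first writes the set of layouts as a disjunction with convex branches, and then gives each branch a $0/1$ code.

\citet{HDV} show that the first step deserves attention in its own right. The standard disjunction $D^4$ has four branches for each pair of boxes, and two boxes in diagonal position satisfy two of them. A solver may therefore meet the same layout under many codes. Their refined disjunction $D^8$ removes this repetition, except on boundaries, by using eight branches for each pair. They point out that refining a disjunction can enlarge it, and also that one could work with many boxes at once. These remarks raise two questions. How few branches can a disjunction for $N$ boxes have if it is to be free of redundancy? Must it be larger than a disjunction whose branches may overlap?

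We answer both questions for boxes whose side lengths are sufficiently flexible. The answer involves the semi-Baxter numbers $\SB_N=1,2,6,23,104,530,\ldots$ Our contributions are the following.

\begin{enumerate}
\item {\bf A small irredundant disjunction:} For every instance we give an irredundant disjunction with $N!\,\SB_N$ branches (Theorem~\ref{thm:upper}). It uses the same two kinds of inequalities as $D^8$, and it has a MIP formulation of polynomial size. In comparison, imposing $D^8$ on all pairs gives at least $(N!)^2$ nonempty branches on a large floor.

\item {\bf An exactly matching lower bound:} If all side lengths above a small enough fraction $\varepsilon_N$ of the floor are allowed, then every partition of the layouts into convex sets has at least $N!\,\SB_N$ parts (Theorem~\ref{thm:main}). This is our main result. It places no restriction on the number or form of the inequalities in a branch. For disjunctions that never mix the two directions in one inequality, we obtain the same bound with explicit data, and nearly the same growth rate with a large fixed aspect ratio (Theorem~\ref{thm:explicit}).

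\item {\bf The cost of refinement:} If branches may overlap, then $N!\,10^N$ of them suffice. In the settings of our lower bounds, irredundancy therefore costs a factor $\Omega(1.1^N)$ (Corollary~\ref{cor:price}).
\end{enumerate}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:upper} presents the disjunction and its formulation. Section~\ref{sec:lower} develops the lower bounds, Section~\ref{sec:cover} treats overlapping branches, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Literature review}\label{sec:lit}

MIP formulations of the FLP were developed by \citet{Meller99} and \citet{Sherali}, among others. \citet{HDV} unify them through the embedding approach of \citet{Vielma} and introduce $D^8$. \citet{Fravel} study the idealness of the resulting two-box formulations. That work concerns the strength of relaxations, whereas we count the branches of the underlying disjunction.

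The sequence pairs of \citet{Jerrum} and \citet{Murata} cover all layouts with $(N!)^2$ overlapping branches, and \citet{Meller07} turn them into a MIP formulation. The work closest to ours is by \citet{SV}; see also \citet{Silvanus}. They consider covers in which a branch prescribes one precedence relation for each pair of boxes. They show that the $N!\,\SB_N$ sequence pairs coming from plane permutations suffice, and that $\Omega\big(N!\,(4+2\sqrt2)^N/N^4\big)$ branches are necessary, where $4+2\sqrt2\approx6.83$. Our construction uses their family of sequence pairs and their idea of preferring horizontal relations. We add inequalities that make the branches disjoint. Our lower bound shows that their count is exactly optimal for partitions, even with arbitrary convex parts, while Section~\ref{sec:cover} shows that it is not optimal for covers. We know of no earlier lower bound for layouts that makes use of disjointness.

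Plane permutations were introduced by \citet{BMB} and enumerated by \citet{BGRR}. \citet{FNS} relate them to planar maps and to the encoding of \citet{KMSW}, and we follow that route for the count in Section~\ref{sec:cover}. The interval representations that we use are versions of the visibility representations of \citet{RT} and \citet{TT}. Our lower bound uses the rank method of communication complexity \citep{MS}, and a special case of the theory of Heaviside functions of \citet{VG}. Apart from the enumeration and the encoding, we prove what we need from these sources.

\section{Preliminaries: Notation, irredundant descriptions, and sequence pairs}\label{sec:prelim}

The floor is $[0,L^x]\times[0,L^y]$, and $[N]=\{1,\ldots,N\}$. In direction $s\in\{x,y\}$, box $\scrB_i$ has center $c^s_i$ and length $\ell^s_i$. We work with the endpoints $s_i^\pm=c^s_i\pm\frac12\ell^s_i$ and the open intervals $I^s_i=(s_i^-,s_i^+)$. A configuration is thus a point $(x,y)\in\bbR^{2N}\times\bbR^{2N}$. In the notation of \citet{HDV},
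\[
\scrB_i\leftarrow_s\scrB_j \ \text{ means }\ s_i^+\le s_j^-,
\qquad
\scrB_i\not\leftarrow_s\scrB_j \ \text{ means }\ s_i^+\ge s_j^-.
\]
The disjunction $D^4_{i,j}$ requires $\scrB_i\leftarrow_s\scrB_j$ or $\scrB_j\leftarrow_s\scrB_i$ for some $s$. A \emph{layout} is a configuration with positive lengths that satisfies every $D^4_{i,j}$. A vector $x$ \emph{respects} a set $R$ of ordered pairs if $x_i^+\le x_j^-$ for all $(i,j)\in R$, and likewise for $y$.

\subsection{Irredundant descriptions}

A \emph{ground set} is a full-dimensional convex set $Q$ of configurations with $0\le s_i^-<s_i^+\le L^s$ for all $i$ and $s$. We write $\scrL(Q)$ for the set of layouts in $Q$. One example is the set $Q^{lb}$ given by lower bounds $\ell^s_i\ge lb^s_i>0$, for which \citet{HDV} state their formulations. Another is the set $Q^{\alpha,\beta}$ given by the area and aspect ratio constraints of the FLP,
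\[
\ell^x_i\ell^y_i\ge\alpha_i,\qquad \ell^x_i\le\beta_i\ell^y_i,\qquad \ell^y_i\le\beta_i\ell^x_i .
\]

\begin{definition}
A \emph{description} of $\scrL(Q)$ is a disjunction $\bigvee_{k=1}^K[(x,y)\in P^k]$ with polyhedral branches $P^k$ such that $\scrL(Q)=\bigcup_k(Q\cap P^k)$. It is \emph{irredundant} if the sets $Q\cap P^k$ have pairwise disjoint interiors. It is \emph{direction-wise} if each defining inequality involves only $x$ or only $y$.
\end{definition}

Multiplying out $\bigwedge_{i<j}D^4_{i,j}$ gives a direction-wise description. The disjunction $D^8_{i,j}$ splits the four diagonal positions off as separate branches, and multiplying out $\bigwedge_{i<j}D^8_{i,j}$ gives a description that is also irredundant.

\subsection{Plane sequence pairs}

A \emph{sequence pair} $\sigma=(\prec_x,\prec_y)$ consists of two strict partial orders on $[N]$ such that any two distinct boxes are comparable in exactly one of them. The relations ${\prec_y}\cup{\prec_x}$ and ${\prec_y}\cup{\succ_x}$ are then linear orders, which gives the usual bijection with pairs of permutations. We write $i\lessdot j$, and call $(i,j)$ a \emph{cover pair}, if $i\prec_y j$ and no $e$ satisfies $i\prec_y e\prec_y j$.

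\begin{definition}
A sequence pair is \emph{plane} if, whenever $a\prec_x b$, $a'\prec_x b'$ and $a,b\prec_y a',b'$, there is a box $e$ with $a,b\prec_y e\prec_y a',b'$.
\end{definition}

This says that the permutation relating the two linear orders avoids the barred pattern $21\bar354$, or in other words is a plane permutation. Hence there are exactly $N!\,\SB_N$ plane sequence pairs \citep[Observation 14]{SV}, where $\SB_N$ is the number of plane permutations of $[N]$. By \citet[Corollaries 6 and 17]{BGRR}, these are the semi-Baxter numbers, and
\begin{equation}\label{eqn:growth}
\SB_N=\Theta(\mu^N/N^6),\qquad \mu=\frac{11+5\sqrt5}{2}=11.09\ldots
\end{equation}

\section{An irredundant disjunction for $N$ boxes}\label{sec:upper}

\subsection{The plane disjunction}

The idea is to declare a vertical relation only when the horizontal positions force it. A \emph{realization} of a sequence pair is a vector $x$ with positive lengths that respects $\prec_x$ and has $I^x_i\cap I^x_j\neq\emptyset$ whenever $i\lessdot j$.

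\begin{proposition}\label{prop:plane}
For a sequence pair $\sigma$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma$ is plane.
\item[(b)] $a\prec_x b\lessdot a'\prec_x b'$ implies $a\prec_x b'$.
\item[(c)] $\sigma$ has a realization.
\end{enumerate}
If they hold, then $\sigma$ has a realization with $2N$ distinct entries.
\end{proposition}

For each plane $\sigma$, let $P^\sigma$ be the polyhedron defined by
\begin{subequations}\label{eqn:branch}
\begin{align}
&\scrB_i\leftarrow_s\scrB_j &&\text{for all } s\in\{x,y\} \text{ and } i\prec_s j,\label{eqn:precede}\\
&\scrB_i\not\leftarrow_x\scrB_j \ \text{ and }\ \scrB_j\not\leftarrow_x\scrB_i &&\text{for all } i\lessdot j.\label{eqn:touch}
\end{align}
\end{subequations}
The \emph{plane disjunction} has these polyhedra as its branches.

\begin{theorem}\label{thm:upper}
For every ground set $Q$, the plane disjunction is an irredundant, direction-wise description of $\scrL(Q)$ with $N!\,\SB_N$ branches.
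\end{theorem}

For two boxes there are four branches, half as many as in $D^8$. One box is to the left of the other, to its right, below it with intersecting $x$-intervals, or above it with intersecting $x$-intervals.

\subsection{A MIP formulation}

We use the variables $u^s_{i,j}$ of the unary formulation of \citet{HDV}, together with variables $w_{i,e,j}$ for the products $u^y_{i,e}u^y_{e,j}$. We abbreviate $v_{i,j}=u^y_{i,j}-\sum_{e\ne i,j}w_{i,e,j}$. Each constraint below is imposed for all choices of distinct box indices and, where $s$ appears, for both directions.

\begin{proposition}\label{prop:mip}
The following system, with $(x,y)\in Q$ and with $u$ and $w$ binary, is a formulation of the plane disjunction that has exactly one code $(u,w)$ for each branch:
\begin{subequations}
\begin{gather}
u^x_{i,j}+u^x_{j,i}+u^y_{i,j}+u^y_{j,i}=1,\qquad u^s_{i,e}+u^s_{e,j}-u^s_{i,j}\le1,\label{eqn:m1}\\
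w_{i,e,j}\le u^y_{i,e},\qquad w_{i,e,j}\le u^y_{e,j},\qquad w_{i,e,j}\ge u^y_{i,e}+u^y_{e,j}-1,\label{eqn:m2}\\
u^x_{a,b}+v_{b,a'}+u^x_{a',b'}-u^x_{a,b'}\le2,\label{eqn:m3}\\
s_i^+\le s_j^-+L^s(1-u^s_{i,j}),\label{eqn:m4}\\
x_j^-\le x_i^++L^x(1-v_{i,j}),\qquad x_i^-\le x_j^++L^x(1-v_{i,j}).\label{eqn:m5}
\end{gather}
\end{subequations}
\end{proposition}

\begin{proof}
Constraints \eqref{eqn:m1} say that $u$ is the incidence vector of a sequence pair, and \eqref{eqn:m2} determines $w$. Then $v_{i,j}=1$ if $i\lessdot j$, and $v_{i,j}\le0$ otherwise. So \eqref{eqn:m3} is condition (b) of Proposition~\ref{prop:plane}, whose hypothesis can only hold for four distinct boxes. For boxes on the floor, \eqref{eqn:m4} and \eqref{eqn:m5} reduce to \eqref{eqn:branch}.
\end{proof}

\section{Lower bounds for irredundant disjunctions}\label{sec:lower}

\subsection{Statement of the bounds}

\begin{theorem}\label{thm:main}
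For every $N$ there is an $\varepsilon_N>0$ with the following property. Let $Q$ be a ground set that contains every configuration on the floor with $\ell^s_i\ge\varepsilon_NL^s$ for all $i$ and $s$. If $\scrL(Q)$ is the union of $K$ convex sets with pairwise disjoint interiors, then
\[
K\ge N!\,\SB_N .
\]
In particular, the plane disjunction is a smallest irredundant description of $\scrL(Q)$.
\end{theorem}

The hypothesis holds for $Q^{lb}$, with any given lower bounds, once the floor is large enough in both directions. It also holds for $Q^{\alpha,\beta}$ when the areas are small enough and the aspect ratio bounds are large enough. Our proof obtains $\varepsilon_N$ by compactness and gives no value for it. For direction-wise descriptions we can be explicit.

\begin{theorem}\label{thm:explicit}
Let $1\le m\le N$, $L^x\ge4N$ and $L^y\ge4m$. Let $Q$ be a ground set that contains every configuration on the floor with all side lengths in $[1,4m]$. Then every irredundant, direction-wise description of $\scrL(Q)$ has at least $N!\,(\SB_m)^{\lfloor N/m\rfloor}$ branches.
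\end{theorem}

This applies to $Q^{\alpha,\beta}$ with $\alpha_i=1$ and $\beta_i=4m$. Taking $m=N$ gives the exact value $N!\,\SB_N$. By \eqref{eqn:growth}, a large constant $m$ gives an exponential rate as close to $\mu$ as we wish.

\subsection{A four-box example}\label{sec:example}

The usual way to bound the number of branches is to exhibit many layouts, no two of which can share a branch. Such an argument applies equally to overlapping branches, and the following example shows that it cannot reach our bound.

Let $\sigma_0$ describe two columns, with $1\prec_y2$, $3\prec_y4$ and $1,2\prec_x3,4$. Obtain $\sigma_1$ by replacing $2\prec_x3$ with $3\prec_y2$, and obtain $\sigma_2$ by replacing $1\prec_x4$ with $1\prec_y4$. If $y_1^+\le y_2^-$ and $y_3^+\le y_4^-$, then
\begin{equation}\label{eqn:twotwo}
y_3^+\le y_2^-\quad\text{or}\quad y_1^+\le y_4^-,
\end{equation}
since otherwise $y_2^-<y_3^+\le y_4^-<y_1^+\le y_2^-$. So if we drop \eqref{eqn:touch}, the $24$ relabelings of $\sigma_0$ become unnecessary. This leaves $528$ overlapping branches, while $4!\,\SB_4=552$.

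Rank detects the difference. Take three vectors $y$ that satisfy only the first, only the second, and both of the alternatives in \eqref{eqn:twotwo}. Recording which of them respect the vertical orders of $\sigma_0,\sigma_1,\sigma_2$ gives the rows
\[
(1,1,1),\qquad(1,0,1),\qquad(0,1,1).
\]
The first row is the logical disjunction of the other two, but the three are linearly independent. We now extend this observation to all plane sequence pairs.

\subsection{From partitions to rank}

A \emph{leveling} of a sequence pair is a vector $y$ with positive lengths such that $y_i^+=y_j^-$ whenever $i\lessdot j$, and such that all $\prec_y$-minimal boxes have the same lower endpoint. A leveling respects $\prec_y$.

\begin{proposition}\label{prop:level}
Every plane sequence pair has a leveling.
\end{proposition}

\begin{definition}
Let $\scrF$ be a family of plane sequence pairs. A \emph{test grid} for $\scrF$ is a product $X\times Y$ of finite sets of vectors, each vector having distinct entries and positive lengths, such that for every $\sigma\in\scrF$:
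\begin{itemize}
\item $X$ contains a realization $x^\sigma$ of $\sigma$;
\item for some leveling $y^\sigma$ of $\sigma$, every linear order of the $2N$ endpoints obtained by breaking the ties in $y^\sigma$ is the order of the entries of some $y\in Y$.
\end{itemize}
\end{definition}

Test grids exist by Propositions~\ref{prop:plane} and~\ref{prop:level}. Only the order of the entries of each vector matters, so the vectors may be rescaled, translated or slightly perturbed.

Given a test grid, we form a matrix $M$ with one row for each $\sigma\in\scrF$. It has one column for each pair $(y,R)$, where $y\in Y$ and $R$ is any set of ordered pairs of distinct boxes whose intervals in $y$ intersect. The entries are
\begin{equation}\label{eqn:matrix}
M[\sigma,(y,R)]=\ind{y\text{ respects }{\prec_y^\sigma}}\cdot\ind{R\subseteq{\prec_x^\sigma}} .
\end{equation}

\begin{proposition}\label{prop:factor}
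Let $C^1,\ldots,C^K$ be convex sets whose points satisfy every $D^4_{i,j}$. Suppose that each layout in the test grid lies in exactly one $C^k$, and that each $C^k\cap(X\times Y)$ is a product $X^k\times Y^k$. Then $\operatorname{rank}M\le K$.
\end{proposition}

\begin{proposition}\label{prop:rank}
The rows of $M$ are linearly independent, so $\operatorname{rank}M=|\scrF|$.
\end{proposition}

A direction-wise branch is already a product, which leads to Theorem~\ref{thm:explicit}. For Theorem~\ref{thm:main} we flatten the test grid in direction $y$. On a flat enough grid, each of finitely many given inequalities depends on only one of the two directions.

\section{Overlapping branches and the cost of refinement}\label{sec:cover}

The saving in Section~\ref{sec:example} can be made wherever two stacks of at least two boxes face each other along a vertical line. Making it everywhere lowers the exponential rate.

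\begin{proposition}\label{prop:cover}
For every ground set $Q$, the set $\scrL(Q)$ has a direction-wise description with at most $N!\,10^N$ branches.
\end{proposition}

We have not tried to optimize the base $10$, since any base below $\mu$ gives an exponential separation.

\begin{corollary}\label{cor:price}
Under the hypothesis of Theorem~\ref{thm:main}, every irredundant description has $\Omega(1.1^N)$ times as many branches as a smallest description. There is also an absolute constant $\beta^*$ such that the same holds for irredundant direction-wise descriptions of $\scrL(Q^{\alpha,\beta})$ whenever $\alpha_i=1$, $\beta_i=\beta^*$, $L^x\ge4N$ and $L^y\ge\beta^*$.
\end{corollary}

\begin{proof}
The first ratio is at least $\SB_N/10^N$, and $\mu>11$. For the second, use \eqref{eqn:growth} to fix $m$ with $\SB_m\ge11^m$, and put $\beta^*=4m$. For $N\ge m$, Theorem~\ref{thm:explicit} gives at least $N!\,11^{N-m}$ branches.
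\end{proof}

\section{Conclusion}\label{sec:conclusion}

For sufficiently flexible boxes, the refinement of \citet{HDV} can be reduced to $N!\,\SB_N$ branches and no further. The two kinds of inequalities that they use already attain the optimum over all convex partitions, and this optimum is exponentially larger than what overlapping branches can achieve.

Our bounds concern descriptions of all layouts. They do not bound the search tree for a particular objective, and we have not tested Proposition~\ref{prop:mip} computationally. We also do not determine the minimum for tight floors, or for aspect ratios as small as those in the standard benchmarks.

\begin{thebibliography}{99}\footnotesize

\bibitem[Bousquet-M\'elou and Butler(2007)]{BMB}
M. Bousquet-M\'elou and S. Butler. 2007. Forest-like permutations. \emph{Annals of Combinatorics} 11.

\bibitem[Bouvel et~al.(2018)]{BGRR}
M. Bouvel, V. Guerrini, A. Rechnitzer and S. Rinaldi. 2018. Semi-Baxter and strong-Baxter: two relatives of the Baxter sequence. \emph{SIAM Journal on Discrete Mathematics} 32. Numbering as in arXiv:1702.04529.

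\bibitem[Fravel and Hildebrand(2026)]{Fravel}
J. Fravel and R. Hildebrand. 2026. Automating idealness proofs for binary programs with application to rectangle packing. arXiv:2601.15252.

\bibitem[Fusy et~al.(2024)]{FNS}
\'E. Fusy, E. Narmanli and G. Schaeffer. 2024. On the enumeration of plane bipolar posets and transversal structures. \emph{European Journal of Combinatorics} 116.

\bibitem[Huchette et~al.(2016)]{HDV}
J. Huchette, S.~S. Dey and J.~P. Vielma. 2016. Strong mixed-integer formulations for the floor layout problem. arXiv:1602.07760.

\bibitem[Jerrum(1985)]{Jerrum}
M. Jerrum. 1985. Complementary partial orders and rectangle packing. Technical report, University of Edinburgh.

\bibitem[Kenyon et~al.(2019)]{KMSW}
R. Kenyon, J. Miller, S. Sheffield and D.~B. Wilson. 2019. Bipolar orientations on planar maps and $\mathrm{SLE}_{12}$. \emph{Annals of Probability} 47.

\bibitem[Mehlhorn and Schmidt(1982)]{MS}
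K. Mehlhorn and E.~M. Schmidt. 1982. Las Vegas is better than determinism in VLSI and distributed computing. \emph{Proceedings of the 14th ACM Symposium on Theory of Computing}.

\bibitem[Meller et~al.(2007)]{Meller07}
R.~D. Meller, W. Chen and H.~D. Sherali. 2007. Applying the sequence-pair representation to optimal facility layout designs. \emph{Operations Research Letters} 35.

\bibitem[Meller et~al.(1999)]{Meller99}
R.~D. Meller, V. Narayanan and P.~H. Vance. 1999. Optimal facility layout design. \emph{Operations Research Letters} 23.

\bibitem[Murata et~al.(1996)]{Murata}
H. Murata, K. Fujiyoshi, S. Nakatake and Y. Kajitani. 1996. VLSI module placement based on rectangle-packing by the sequence-pair. \emph{IEEE Transactions on Computer-Aided Design} 15.

\bibitem[Rosenstiehl and Tarjan(1986)]{RT}
P. Rosenstiehl and R.~E. Tarjan. 1986. Rectilinear planar layouts and bipolar orientations of planar graphs. \emph{Discrete \& Computational Geometry} 1.

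\bibitem[Sherali et~al.(2003)]{Sherali}
H.~D. Sherali, B.~M.~P. Fraticelli and R.~D. Meller. 2003. Enhanced model formulations for optimal facility layout. \emph{Operations Research} 51.

\bibitem[Silvanus(2019)]{Silvanus}
J. Silvanus. 2019. \emph{Improved Cardinality Bounds for Rectangle Packing Representations}. Doctoral thesis, University of Bonn.

\bibitem[Silvanus and Vygen(2017)]{SV}
J. Silvanus and J. Vygen. 2017. Few sequence pairs suffice: representing all rectangle placements. arXiv:1708.09779.

\bibitem[Tamassia and Tollis(1986)]{TT}
R. Tamassia and I.~G. Tollis. 1986. A unified approach to visibility representations of planar graphs. \emph{Discrete \& Computational Geometry} 1.

\bibitem[Varchenko and Gelfand(1987)]{VG}
A.~N. Varchenko and I.~M. Gelfand. 1987. Heaviside functions of a configuration of hyperplanes. \emph{Functional Analysis and Its Applications} 21.

\bibitem[Vielma(2018)]{Vielma}
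J.~P. Vielma. 2018. Embedding formulations and complexity for unions of polyhedra. \emph{Management Science} 64.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:plane}}\label{app:plane}

Two facts about a realization are used throughout the appendices. First, distinct boxes with intersecting $x$-intervals are $\prec_y$-comparable. Second, the union of the $x$-intervals along a chain of cover pairs is an interval.

\paragraph{(a) implies (b).}
Suppose that $a\prec_x b\lessdot a'\prec_x b'$, but not $a\prec_x b'$. The four boxes are distinct, since any coincidence would make $b$ and $a'$ comparable in $\prec_x$. We determine the three remaining relations.
\begin{itemize}
\item The relations $a\prec_x a'$, $a'\prec_x a$ and $a'\prec_y a$ would give $a\prec_x b'$, $a'\prec_x b$ and $b\prec_y a$, respectively. Hence $a\prec_y a'$.
\item The relations $b\prec_x b'$, $b'\prec_x b$ and $b'\prec_y b$ would give $a\prec_x b'$, $a'\prec_x b$ and $b'\prec_y a'$. Hence $b\prec_y b'$.
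\item The relations $b'\prec_x a$ and $b'\prec_y a$ would give $a'\prec_x b$ and $b'\prec_y a'$. Hence $a\prec_y b'$.
\end{itemize}
Now (a) gives a box strictly between $b$ and $a'$, contradicting $b\lessdot a'$.

\paragraph{(b) implies (a).}
Let $a\prec_x b$, $a'\prec_x b'$ and $a,b\prec_y a',b'$. On a chain of cover pairs from $b$ to $a'$, let $e$ be the first box with $a\prec_y e$. Then $e\ne b$, so $e$ has a predecessor $f$ on the chain. Neither $f\preceq_y a$ nor $f\prec_x a$ is possible, because $b\preceq_y f$ and $a\prec_x b$. Hence $a\prec_x f$.

Similarly, neither $b'\preceq_y e$ nor $b'\prec_x e$ is possible, because $e\preceq_y a'$ and $a'\prec_x b'$. If $e\prec_x b'$, then (b) applied to $a\prec_x f\lessdot e\prec_x b'$ contradicts $a\prec_y b'$. Hence $e\prec_y b'$. In particular $e\ne a'$, and $e$ is the required box.

\paragraph{(a) implies (c).}
Condition (a) is unchanged when $\prec_y$ is reversed, so (b) also holds with $a'\lessdot b$ in place of $b\lessdot a'$. Write $i\sim j$ if $i=j$, $i\lessdot j$ or $j\lessdot i$. Together with transitivity, we obtain
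\begin{equation}\label{eqn:shortcut}
a\prec_x b\sim a'\prec_x b'\quad\Longrightarrow\quad a\prec_x b'.
\end{equation}
Form a digraph on the $2N$ symbols $x_i^\pm$, with arcs $x_i^+\to x_j^-$ for $i\prec_x j$ and arcs $x_i^-\to x_j^+$ for $i\sim j$. A directed cycle would give $a_1\prec_x b_1\sim a_2\prec_x\cdots\prec_x b_n\sim a_1$. Then \eqref{eqn:shortcut} yields $a_1\prec_x b_n$, which contradicts $b_n\sim a_1$. So the digraph is acyclic, and a topological numbering is a realization with distinct entries.

\paragraph{(c) implies (b).}
Let $a\prec_x b\lessdot a'\prec_x b'$ and choose $t\in I^x_b\cap I^x_{a'}$. Then $x_a^+<t<x_{b'}^-$, so it suffices to show that $a$ and $b'$ are not $\prec_y$-comparable. If they were, a chain of cover pairs joining them would contain an intermediate box $e$ with $t\in I^x_e$. This box is equal or $\prec_y$-comparable to each of $b$ and $a'$, so $e\preceq_y b$ or $a'\preceq_y e$. If $a\prec_y e\prec_y b'$, these cases give $a\prec_y b$ or $a'\prec_y b'$. If $b'\prec_y e\prec_y a$, they give $b'\prec_y a'$ or $b\prec_y a$. Each conclusion is false. \qed

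\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Given a layout, let $\prec_y$ be the transitive closure of the set of pairs $(i,j)$ with $I^x_i\cap I^x_j\ne\emptyset$ and $\scrB_i\leftarrow_y\scrB_j$. Since heights are positive, this is a strict partial order, and $y$ respects it. Boxes that are incomparable in $\prec_y$ have disjoint $x$-intervals. We order each such pair from left to right and call the result $\prec_x$. We call $(\prec_x,\prec_y)$ the \emph{profile} of the layout.

To see that $\prec_x$ is transitive, let $a\prec_x j\prec_x b$ and suppose that $a$ and $b$ are $\prec_y$-comparable. They are then joined by a $\prec_y$-chain in which consecutive $x$-intervals intersect. The interval of some box $e$ on this chain meets $I^x_j$, so $e$ is equal or $\prec_y$-comparable to $j$. This makes $j$ comparable in $\prec_y$ to $a$ or to $b$, a contradiction. Hence $a\prec_x b$.

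The profile is therefore a sequence pair $\sigma$. Every cover pair is one of the generating pairs, so $x$ is a realization of $\sigma$. Thus $\sigma$ is plane by Proposition~\ref{prop:plane}, and the layout lies in $P^\sigma$. Conversely, every point of $Q\cap P^\sigma$ is a layout by \eqref{eqn:precede}.

Finally, an interior point of $Q\cap P^\sigma$ satisfies \eqref{eqn:branch} strictly. At such a point the $x$-intervals of each cover pair of $\sigma$ intersect. Moreover, any two boxes with intersecting $x$-intervals are comparable in $\prec_y^\sigma$, in agreement with their vertical positions. So the profile of the point is $\sigma$, and the point is interior to no other branch. \qed

\section{Proof of Proposition~\ref{prop:level}}\label{app:level}

Take a realization inside $[0,1]$. The realizations inside $[0,1]$ whose intervals contain the given ones form a polytope. Choose one of maximum total length. It has the following property:
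\begin{quote}
each $x_i^+<1$ equals $x_j^-$ for some $j\succ_x i$, and each $x_j^->0$ equals $x_i^+$ for some $i\prec_x j$.
\end{quote}
We call a realization in $[0,1]$ with this property \emph{stretched}. By following these contacts in both directions, we find for each box a $\prec_x$-chain $A$ that contains it and whose closed intervals tile $[0,1]$.

Fix such a chain $A$. The interval of any box outside $A$ meets the interval of some member of $A$. So the box is below or above some member of $A$ in $\prec_y$. It cannot be both, because $A$ is a $\prec_y$-antichain. Define a vector $y^A$ by giving the endpoints $(0,0)$ to the boxes below $A$, the endpoints $(0,1)$ to the boxes in $A$, and the endpoints $(1,1)$ to the boxes above $A$.

Let $i\lessdot j$. The interval of some $e\in A$ meets $I^x_i\cap I^x_j$, so $e\preceq_y i$ or $j\preceq_y e$. In the first case $y^A$ has $y_i^+=y_j^-=1$, and in the second it has $y_i^+=y_j^-=0$. Every $\prec_y$-minimal box has lower endpoint $0$ in $y^A$. Now sum the vectors $y^A$ over one chain through each box. The sum satisfies the same equations and has positive lengths, so it is a leveling. \qed

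\section{Proof of Proposition~\ref{prop:factor}}\label{app:factor}

Discard the sets $C^k$ that miss the test grid. Suppose that $x^\sigma\in X^k$ and $y,y'\in Y^k$. The segment from $(x^\sigma,y)$ to $(x^\sigma,y')$ lies in $C^k$ and has positive lengths throughout, so it consists of layouts. The boxes of a cover pair of $\sigma$ have intersecting intervals in $x^\sigma$. They are therefore vertically separated along the whole segment, and by continuity their vertical order does not change. Hence either every vector in $Y^k$ respects $\prec_y^\sigma$, or none does.

The same argument applies with the directions exchanged. If $(y,R)$ is a column with $y\in Y^k$, then either every vector in $X^k$ respects $R$, or none does. Define
\begin{align*}
f_k(\sigma)&=\ind{x^\sigma\in X^k\text{ and every vector in $Y^k$ respects }{\prec_y^\sigma}},\\
g_k(y,R)&=\ind{y\in Y^k\text{ and every vector in $X^k$ respects }R}.
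\end{align*}
Then $f_k(\sigma)g_k(y,R)=1$ exactly when $(x^\sigma,y)\in C^k$, $y$ respects $\prec_y^\sigma$, and $x^\sigma$ respects $R$.

We claim that $M[\sigma,(y,R)]=\sum_kf_k(\sigma)g_k(y,R)$. If $y$ does not respect $\prec_y^\sigma$, both sides vanish. If it does, then $(x^\sigma,y)$ is a layout and lies in exactly one $C^k$. The pairs in $R$ have intersecting $y$-intervals, so they are incomparable in $\prec_y^\sigma$ and comparable in $\prec_x^\sigma$. Hence $x^\sigma$ respects $R$ if and only if $R\subseteq{\prec_x^\sigma}$. This proves the claim, so $M$ is a sum of at most $K$ matrices of rank at most one. \qed

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

\subsection{Noncrossing products of indicators}

Call $\Gamma\subseteq[N]\times[N]$ \emph{noncrossing} if it contains no two pairs $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. For $(\xi,\eta)\in\bbR^N\times\bbR^N$ with $2N$ distinct entries, put
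\[
h_\Gamma(\xi,\eta)=\prod_{(i,j)\in\Gamma}\ind{\xi_i<\eta_j}.
\]
The next lemma can be deduced from \citet{VG}. We give a direct proof.

\begin{lemma}\label{lem:heaviside}
The functions $h_\Gamma$, for noncrossing $\Gamma$, are linearly independent.
\end{lemma}

\begin{proof}
Suppose there is a nontrivial dependence, and let $\Gamma$ be a largest set with a nonzero coefficient. List its pairs as $e_1,\ldots,e_n$ so that both coordinates are nondecreasing. View them as edges of a bipartite graph on the $2N$ variables $\xi_i$ and $\eta_j$. Each $e_r$ has an endpoint that lies on no earlier edge, so this graph is a forest.

Choose a root in each component, including the isolated vertices, and fix the roots at distinct multiples of $3^{n+1}$. For $\theta\in\{-1,1\}^n$, determine the other variables by requiring $\eta_j-\xi_i=\theta_r3^r$ for $e_r=(i,j)$. Call the resulting point $z(\theta)$. Each variable differs from its root by less than $3^{n+1}/2$, so the order of two variables in different components does not depend on $\theta$. Two variables in the same component differ by a signed sum of distinct powers of $3$. They are therefore distinct, and their order depends only on $\theta_r$, where $r$ is the largest index of an edge on the path between them. We call $r$ the \emph{level} of the pair.

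Consider the linear functional
\[
\Phi(h)=\sum_{\theta\in\{-1,1\}^n}\theta_1\cdots\theta_n\,h(z(\theta)).
\]
We have $\Phi(h_\Gamma)=1$. Let $\Gamma'$ be noncrossing, with $|\Gamma'|\le n$ and $\Phi(h_{\Gamma'})\ne0$. Then $h_{\Gamma'}(z(\theta))$ depends on every $\theta_r$. Each of its factors depends on at most one of them, so $\Gamma'=\{e_1',\ldots,e_n'\}$, where $e_r'$ has level $r$.

We show by induction that $e_r'=e_r$. The path between the endpoints of $e_r'$ uses $e_r$ and otherwise only earlier edges. If $e_r$ meets no earlier edge, then $e_r'=e_r$. Otherwise we may assume, by symmetry, that $e_r=(i,j)$, where $\xi_i$ lies on an earlier edge and $\eta_j$ does not. By monotonicity, $e_{r-1}=(i,j')$ with $j'<j$. The path must end at $\eta_j$, so $e_r'=(i',j)$ with $i'\le i$. If $i'<i$, then $e_r'$ crosses $e_{r-1}=e_{r-1}'\in\Gamma'$. Hence $e_r'=e_r$.

Thus $\Gamma'=\Gamma$. Applying $\Phi$ to the dependence shows that the coefficient of $h_\Gamma$ is zero, a contradiction.
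\end{proof}

\subsection{Independence of the rows}

Suppose that $\sum_{\tau\in\scrF}\lambda_\tau M[\tau,\cdot]=0$ with $\lambda\ne0$. Among the sequence pairs with a nonzero coefficient, choose $\sigma$ with the largest number of relations in $\prec_y^\sigma$. Let $y=y^\sigma$ be its leveling, and put
\[
R=\{(i,j): i\prec_x^\sigma j,\ I^y_i\cap I^y_j\ne\emptyset\}.
\]
Since $y$ respects $\prec_y^\sigma$, any two boxes with intersecting $y$-intervals appear in $R$ in one order or the other. Call $\tau\in\scrF$ \emph{compatible} if $y$ respects $\prec_y^\tau$ and $R\subseteq{\prec_x^\tau}$. In particular, $\sigma$ is compatible. For compatible $\tau$, put
\[
\Gamma(\tau)=\{(i,j): i\prec_y^\tau j,\ y_i^+=y_j^-\}.
\]
Each pair in $\Gamma(\tau)$ is a cover pair of $\tau$, because an intermediate box would have height zero in $y$.

\paragraph{Breaking the ties.}
Given $(\xi,\eta)$ with distinct entries, add $\delta\xi_i$ to each $y_i^+$ and $\delta\eta_j$ to each $y_j^-$, for a small $\delta>0$. This preserves all strict inequalities between entries and breaks all ties. Some $y'\in Y$ has the resulting order, and $(y',R)$ is a column of $M$. By \eqref{eqn:matrix}, its entry in row $\tau$ is $h_{\Gamma(\tau)}(\xi,\eta)$ if $\tau$ is compatible, and zero otherwise. Therefore
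\begin{equation}\label{eqn:local}
\sum_{\tau\text{ compatible}}\lambda_\tau h_{\Gamma(\tau)}=0 .
\end{equation}

\paragraph{The sets $\Gamma(\tau)$ are noncrossing.}
Boxes with the same upper endpoint have pairwise intersecting $y$-intervals, so $R$ orders them linearly. Order the first coordinates $i$ by $y_i^+$, breaking ties by $R$. Order the second coordinates $j$ by $y_j^-$ in the same way. These two orders do not depend on $\tau$.

Suppose that $(a,b')$ and $(b,a')$ lie in $\Gamma(\tau)$, with $a$ before $b$ in the first order and $a'$ before $b'$ in the second. Then
\[
y_a^+\le y_b^+=y_{a'}^-\le y_{b'}^-=y_a^+,
\]
so all four values are equal. Both comparisons were thus made by $R$, and in $\tau$ we have $a\prec_x b\lessdot a'\prec_x b'$. Proposition~\ref{prop:plane}(b) gives $a\prec_x^\tau b'$, which contradicts $(a,b')\in\Gamma(\tau)$.

Lemma~\ref{lem:heaviside} now applies to \eqref{eqn:local}. It shows that the coefficients $\lambda_\tau$ of the compatible $\tau$ with $\Gamma(\tau)=\Gamma(\sigma)$ sum to zero.

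\paragraph{Only $\sigma$ contributes.}
Let $\tau$ be compatible, with $\Gamma(\tau)=\Gamma(\sigma)$ and $\lambda_\tau\ne0$. Since $y$ is a leveling, $\Gamma(\sigma)$ contains every cover pair of $\sigma$. Hence ${\prec_y^\sigma}\subseteq{\prec_y^\tau}$, and the two orders are equal by the choice of $\sigma$.

Let $i$ and $j$ be incomparable in this common order, named so that $y_i^+\le y_j^+$. Take a chain of cover pairs from a minimal box up to $j$. Its closed $y$-intervals tile the range from the lowest entry of $y$ up to $y_j^+$. So some $j'\preceq_y j$ has an interval that meets $I^y_i$, and $j'\ne i$. The horizontal order of $i$ and $j'$ is given by $R$ in both $\sigma$ and $\tau$. In neither sequence pair can $i$ lie horizontally between $j'$ and $j$, since $j'\preceq_y j$. Thus, in both, $j$ is on the same side of $i$ as $j'$ is. It follows that ${\prec_x^\sigma}={\prec_x^\tau}$.

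We conclude that $\tau=\sigma$, and so $\lambda_\sigma=0$. This is a contradiction. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:explicit}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

Rescaling the axes, we may assume that $L^x=L^y=1$. Let $Q_\varepsilon$ be the set of configurations on the floor with all lengths at least $\varepsilon$. Suppose that no $\varepsilon_N$ exists. Intersecting the parts of counterexamples with $Q_\varepsilon$ and taking closures, we obtain a sequence $\varepsilon\to0$ along which $\scrL(Q_\varepsilon)$ is a union of fewer than $N!\,\SB_N$ nonempty compact convex sets with disjoint interiors.

\paragraph{Passing to the limit.}
All these sets lie in $[0,1]^{4N}$. By the Blaschke selection theorem, we may assume that their number $K$ is constant and that they converge in the Hausdorff metric to compact convex sets $S^1,\ldots,S^K$. The limits have three properties.
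\begin{itemize}
\item Every layout on the floor lies in some $S^k$, because it lies in $\scrL(Q_\varepsilon)$ for all small $\varepsilon$.
\item Each $S^k$ is disjoint from the open convex set $O_{i,j}$ on which all four inequalities of $D^4_{i,j}$ fail.
\item The interiors of the $S^k$ are disjoint. Indeed, an interior point of $S^k$ is interior to a simplex with vertices in $S^k$. Approximating these vertices shows that it is eventually interior to the sets converging to $S^k$.
\end{itemize}

For each $S^k$ with empty interior, choose a hyperplane containing it. For any two full-dimensional sets $S^k$, choose a separating hyperplane. Also choose a hyperplane separating each full-dimensional $S^k$ from each $O_{i,j}$. For each full-dimensional $S^k$, let $C^k\supseteq S^k$ be the intersection of the closed halfspaces on its side of its separating hyperplanes. Since $O_{i,j}$ is open, $C^k$ is disjoint from it. A layout on the floor that avoids all the chosen hyperplanes lies in exactly one $C^k$.

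\paragraph{Flattening the test grid.}
Let $\scrF$ consist of all plane sequence pairs, and take a test grid $X\times Y$ with entries in $(0,1)$. Write each chosen hyperplane as $\pi^Tx+\rho^Ty=\gamma$. After a small perturbation of the test vectors, we may assume the following for each of them.
\begin{itemize}
\item If $(\pi,\gamma)\ne0$, then $\pi^Tx\ne\gamma$ for all $x\in X$.
\item If $(\pi,\gamma)=0$, so that $\rho\ne0$, then $\rho^Ty\ne0$ for all $y\in Y$.
\end{itemize}
Now replace $Y$ by $\delta Y$ for a sufficiently small $\delta>0$. The result is a test grid on the floor that avoids every chosen hyperplane. The side of a hyperplane on which a grid point lies depends only on $x$ in the first case, and only on $y$ in the second. Hence each $C^k$ meets the grid in a product.

Propositions~\ref{prop:factor} and~\ref{prop:rank} give $K\ge|\scrF|=N!\,\SB_N$, a contradiction. The last statement of the theorem follows from Theorem~\ref{thm:upper}. \qed

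\subsection{Proof of Theorem~\ref{thm:explicit}}

Write $N=nm+r$ with $0\le r<m$. Split $[N]$ into an ordered list of $n$ blocks of size $m$, followed by one block of size $r$. Choose a plane sequence pair on each block, and put $i\prec_x j$ whenever $i$ is in an earlier block than $j$. Let $\scrF$ be the family of sequence pairs obtained in this way. The blocks can be recovered from the linear order ${\prec_y}\cup{\prec_x}$. With $\SB_0=1$, we therefore have
\[
|\scrF|=\frac{N!}{(m!)^n\,r!}\,(m!\,\SB_m)^n\,r!\,\SB_r\ \ge\ N!\,(\SB_m)^n .
\]

For a block of size $m'\le m$, take a realization with distinct entries and a leveling. By order-preserving changes of coordinates, both can be given entries in $\{1,3,\ldots,4m'-1\}$, with the lowest entry equal to $1$. Shift the realization to the right by four times the number of boxes in earlier blocks. Together these vectors form a realization and a leveling of the combined sequence pair. In particular, every member of $\scrF$ is plane.

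All side lengths so obtained lie in $[2,4m-2]$. All $x$-entries lie in $(0,4N)$ and all $y$-entries lie in $(0,4m)$. Breaking ties by small perturbations, we get a test grid for $\scrF$ in the interior of $Q$.

Consider an irredundant direction-wise description with branches $P^1,\ldots,P^K$. Perturb the test vectors so that none of its nontrivial inequalities is tight on the grid. A grid point in $C^k=Q\cap P^k$ is then interior to $C^k$, so each layout in the grid lies in exactly one $C^k$. Each $C^k$ meets the grid in a product, because the description is direction-wise and the grid lies in $Q$. Propositions~\ref{prop:factor} and~\ref{prop:rank} give $K\ge|\scrF|$. \qed

\section{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

For each plane sequence pair, fix a stretched realization as in Appendix~\ref{app:level}. Let $t\in(0,1)$, and let $S_t$ be the set of boxes whose open $x$-interval contains $t$. The boxes ending at $t$ form a $\prec_y$-chain together with $S_t$, and so do the boxes starting at $t$. The members of $S_t$ cut these two chains into corresponding gaps, including one at the bottom and one at the top.

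A box ending at $t$ and a box starting at $t$ are $\prec_y$-incomparable exactly when they lie in the same gap. Indeed, boxes in different gaps have a member of $S_t$ between them. Conversely, a chain of cover pairs joining the two boxes must contain a member of $S_t$. Because the realization is stretched, a gap that contains an ending box also contains a starting box, and vice versa. A gap with $p\ge1$ ending boxes and $q\ge1$ starting boxes is called an \emph{event of type $(p,q)$}. The sequence pair is \emph{thin} if $\min\{p,q\}=1$ for all its events.

We take as branches the systems \eqref{eqn:precede} of the thin sequence pairs. Every point of $Q$ in such a branch is a layout. It remains to show that these branches cover all layouts, and to count them.

\subsection{Thin sequence pairs cover all layouts}

Fix a layout $(\hat x,\hat y)$. By Theorem~\ref{thm:upper}, it satisfies \eqref{eqn:precede} for some plane $\sigma$. Choose such a $\sigma$ with the largest number of relations in $\prec_y$. Suppose that $\sigma$ is not thin. Then an event at some $t$ contains ending boxes $a\prec_y a'$ and starting boxes $b\prec_y b'$. As in \eqref{eqn:twotwo}, either $\hat y_b^+\le\hat y_{a'}^-$ or $\hat y_a^+\le\hat y_{b'}^-$. The two cases are mirror images, so assume the first.

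Modify the stretched realization as follows, for a small $\delta>0$. Move the right endpoint of $a'$ to $t+\delta$. For each box $j\succ_y b$ that starts at $t$, move its left endpoint to $t+\delta$. Call the result $x'$. No intersection of intervals is lost. The new intersections are between $a'$ and the boxes $j\preceq_y b$ that start at $t$, and each of these boxes lies below $a'$ in $\hat y$. Hence $(x',\hat y)$ is a layout.

Let $\tau$ be its profile, which is plane by Appendix~\ref{app:upper}. The vector $\hat y$ respects $\prec_y^\tau$. This order contains all cover pairs of $\sigma$, as well as the pair $(b,a')$, which is not in $\prec_y^\sigma$. Boxes that are incomparable in $\prec_y^\tau$ are incomparable in $\prec_y^\sigma$, and the small modification preserves their left-to-right order. So ${\prec_x^\tau}\subseteq{\prec_x^\sigma}$, and $\hat x$ respects $\prec_x^\tau$. This contradicts the choice of $\sigma$.

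\subsection{Counting thin sequence pairs}

A \emph{plane bipolar orientation} is a planar map with an acyclic orientation that has a single source and a single sink, both on the outer face. We use the following result of \citet[Section 2]{KMSW}. Plane bipolar orientations are encoded injectively by sequences of steps. The sequence has one step $(1,-1)$ for each vertex other than the source and the sink, and one step $(-p,q)$ for each inner face with $p+1$ edges on its left side and $q+1$ edges on its right side.

For $t\in(0,1)$ that is not an endpoint, view the chain $S_t$ as a directed path from an added source to an added sink. As $t$ increases, each event of type $(p,q)$ replaces a subpath with $p$ inner vertices by one with $q$ new inner vertices. Draw the new subpath to the right of the old one. This produces a plane bipolar orientation with $N$ labeled vertices besides the source and the sink. Its inner faces are the events.

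The labeled map determines $\sigma$. Reachability among the boxes is exactly $\prec_y$, since every edge between boxes belongs to $\prec_y$ and every cover pair lies in some $S_t$. For incomparable $i$ and $j$, we have $i\prec_x j$ exactly when $j$ lies to the right of a path $S_t$ through $i$. This side is the same for all source--sink paths through $i$. Otherwise $j$ would be enclosed by the parts of two such paths before $i$, or by their parts after $i$. A directed path from $j$ to the sink in the first case, or from the source to $j$ in the second, would meet those parts and make $j$ comparable to $i$.

Each box ends in at most one event and starts in at most one event. Some box ends at $1$ and some box starts at $0$. So the sum of $p+q$ over all events is at most $2N-2$. Let $z=2/5$. Give a face step the weight $z^{p+q}$ and a vertex step the weight $1$, and give a sequence the product of the weights of its steps. The face steps with $\min\{p,q\}=1$ have total weight
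\[
F=z^2+\frac{2z^3}{1-z}=\frac{28}{75}.
\]
The sequences with $N$ vertex steps and any number of such face steps have total weight $(1-F)^{-(N+1)}$. Each sequence that arises from a thin sequence pair has weight at least $z^{2N-2}$. The number of these sequences is therefore at most
\[
z^{2-2N}(1-F)^{-(N+1)}=\frac{12}{47}\left(\frac{1875}{188}\right)^N<10^N .
\]
Each map has at most $N!$ labelings, so there are at most $N!\,10^N$ thin sequence pairs. \qed

\end{document}
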